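\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Mult}{\mathcal{M}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\lp}{\lambda_{\mathrm{prior}}}

\title{Running Primal-Dual Tracking at the Optimal Rate\\
for Degenerate Time-Varying Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a Karush--Kuhn--Tucker (KKT) trajectory of a time-varying nonconvex program can be followed with one projected gradient step per sampling interval $\Delta$. The tracking theorem of Tang, Dall'Anese, Bernstein, and Low needs a locally strongly convex Lagrangian and Lipschitz multipliers, and its bound is at best of order $\Delta^{1/3}$. A modification of their method, with one more constraint evaluation per sample, is shown to have primal tracking error $O(\Delta^{1/2})$. The Hessian of the Lagrangian may be indefinite, no constraint qualification is imposed, and the multipliers may be nonunique and may jump. The curvature hypothesis is the strong second-order sufficient condition at certain midpoints of multipliers. Constants are explicit when the problem has more than half of the curvature required by Tang et al. Two lower bounds are derived. The rate $\Delta^{1/2}$ is optimal among dimension-free guarantees for deterministic first-order methods, and the factor one half cannot be reduced even by randomized methods that use all derivatives.
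\end{abstract}

\noindent\textbf{Key words.} time-varying optimization, nonconvex optimization, running algorithms, degenerate constraints, oracle complexity.

\section{Introduction}

The subject of this paper is the family of nonconvex programs
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad & c(x,t)\\
\textrm{s.t.}\quad & f(x,t)\le 0,\quad x\in\X(t),
\end{aligned}
\end{equation}
indexed by time $t\in[0,S]$. The set $\X(t)$ is convex, and $f=f^c+f^{nc}$ takes values in $\R^m$, where $f^c$ (possibly zero) has components convex in $x$. The problem is revealed at the instants $\tau\Delta$, $\tau=1,\dots,T$, with $\Delta=S/T$. A \emph{running} algorithm performs one cheap update per instant and tries to keep its iterate $\hat z_\tau=(\hat x_\tau,\hat\lambda_\tau)$ near the sample $z^*_\tau=z^*(\tau\Delta)$ of a KKT trajectory $z^*=(x^*,\lambda^*)$.

Tang, Dall'Anese, Bernstein, and Low \cite[Theorem 3.2]{TDBL} proved a tracking bound for a primal-dual gradient method whose dual variable is regularized toward a prior estimate $\lp$. Their theorem places no rank condition on the constraints, but it has three limitations. First, the Lagrangian must be strongly convex near the trajectory, and suitable parameters are shown to exist \cite[Theorem 3.5]{TDBL} under the condition
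\begin{equation}\label{eq:old}
\Lambda_m>M_\lambda M_{nc}.
\end{equation}
Here $\Lambda_m$ measures convexity, $M_\lambda$ the error of the prior, and $M_{nc}$ the curvature of $f^{nc}$. Second, $\lambda^*$ must be Lipschitz; trajectories with jumps are left open in \cite[Section 6]{TDBL}. Third, after the parameters are optimized, the bound is still at least of order $\Delta^{1/3}$ (Remark~\ref{rem:third}).

The contributions of the present paper are as follows.

(i) A running method with one gradient, one projection onto $\X(t)$, and two evaluations of $f$ per sample is shown to satisfy
\[
\|\hat x_\tau-x^*_\tau\|=O\big(\max\{1/\tau,\sqrt\Delta\}\big)
\]
from a neighborhood that does not shrink with $\Delta$ (Theorem~\ref{thm:main}). In the setting of \cite{TDBL} this holds, with explicit constants, as soon as $\Lambda_m>\frac12M_\lambda M_{nc}$.

(ii) For data continuous in time, the same rate holds without convexity of the Lagrangian and with multipliers of bounded variation. It suffices that the strong second-order sufficient condition hold at the midpoints between $\lambda^*(t)$ and the multipliers within a specified distance of it. No constraint qualification is used. When the second-order condition holds at all multipliers, the prior may be arbitrarily poor.

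(iii) No deterministic method with a fixed number of first-order queries per sample has a dimension-free rate better than $\sqrt\Delta$ (Theorem~\ref{thm:rate}). On the instances used, the leading term of the upper bound matches the lower bound up to an absolute constant.

(iv) If $\Lambda_m<\frac12M_\lambda M_{nc}$, dimension-free tracking is impossible, even with randomization and derivatives of all orders (Theorem~\ref{thm:threshold}). Thus $\frac12$ is the exact constant in a condition of the form \eqref{eq:old}.

Most other tracking results for \eqref{eq:problem} concern regular trajectories. The Newton-type schemes of \cite{ZA,DKRV} assume strong regularity, which forces the multiplier to be unique. The recent work \cite{VC} analyzes a two-time-scale continuous-time flow along a regular KKT trajectory, under a constraint qualification and second-order sufficiency. Nonunique and jumping multipliers are handled in \cite{KJ,K26} under the Mangasarian--Fromovitz constraint qualification (MFCQ) and further hypotheses. Those methods use second derivatives and solve quadratic programs at each step. Such steps can be more accurate than the ones studied here, and they lie outside the oracle model of Theorem~\ref{thm:rate}. Lower bounds for online first-order methods without functional constraints appear in \cite{MBD}.

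The ingredients of the algorithm are known from static optimization. The two dual steps follow the predictor-corrector multiplier method of Chen and Teboulle \cite{CT}. Shrinking the primal step while enlarging the dual step is the acceleration of Chambolle and Pock \cite{CP}, which was extended to nonconvex problems under a second-order growth condition in \cite{CMV}. The pull toward $\lp$ comes from \cite{KNS,TDBL}. That dual extrapolation acts like an augmented Lagrangian term is shown in \cite{RL}; see also \cite{CKK} on two-time-scale extragradient methods. The proofs of the lower bounds use the resisting-oracle and hidden-coordinate techniques of \cite{NY,N92,OX}. What is added here is the tracking analysis through degenerate points, the midpoint condition, and the time-varying hard instances.

Section~\ref{sec:form} gives the assumptions and the algorithm, Section~\ref{sec:main} the tracking results, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} contains two examples and Section~\ref{sec:concl} some closing remarks. Three proofs are deferred to the appendices.

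\subsection*{Notation}
The Lagrangian is $\Lag(x,\lambda,t)=c(x,t)+\lambda^Tf(x,t)$. The operators $\nabla$ and $\nabla^2$ act on $x$, and $J(x,t)$ is the Jacobian of $f$ in $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a closed convex set $C$, the symbols $\Proj_C$, $N_C$, $T_C$ stand for the projection, the normal cone, and the tangent cone. We write $[\cdot]_+=\Proj_{\R^m_+}$, and $\mathbf 1$ is the vector of ones. For $z=(x,\lambda)$ and $\eta>0$,
\[
\|z\|_\eta:=\big(\|x\|^2+\eta^{-1}\|\lambda\|^2\big)^{1/2},\qquad
|z|_\eta:=\sqrt\eta\,\|z\|_\eta=\big(\eta\|x\|^2+\|\lambda\|^2\big)^{1/2}.
\]
The first of these is the norm used in \cite{TDBL}.

\section{Problem formulation and algorithm}\label{sec:form}

The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
(a) Each $\X(t)$ is closed and convex.

(b) The functions $c$, $f^c$, $f^{nc}$ are $C^2$ in $x$, with Hessians continuous in $(x,t)$.

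(c) There is a curve $z^*(t)=(x^*(t),\lambda^*(t))\in\X(t)\times\R^m_+$ such that, for every $t$,
\begin{equation}\label{eq:kkt}
-\nabla\Lag(x^*(t),\lambda^*(t),t)\in N_{\X(t)}(x^*(t)),\quad f(x^*(t),t)\le0,\quad \lambda^*(t)^Tf(x^*(t),t)=0.
\end{equation}
There are $\sigma_x,\sigma_\lambda,\Omega\ge0$ such that, for all $t\le t'$,
\begin{equation}\label{eq:var}
\|x^*(t')-x^*(t)\|\le\sigma_x(t'-t),\qquad \operatorname{Var}(\lambda^*;[t,t'])\le\Omega+\sigma_\lambda(t'-t),
\end{equation}
where $\operatorname{Var}$ denotes total variation.

(d) There are $\delta,L>0$ with $\|J(x,t)\|\le L$ whenever $\|x-x^*(t)\|\le\delta$.
\end{assumption}

The case $\Omega=0$ is the setting of \cite[Theorem 3.2]{TDBL}. Every $\lambda^*$ of bounded variation satisfies \eqref{eq:var} for some $\Omega$. The next assumption is used only where it is named.

\begin{assumption}\label{as:cont}
The maps $\nabla c$, $f$, $J$ are continuous in $(x,t)$. Whenever $t_k\to t$ and $w\in\X(t)$, there are $w_k\in\X(t_k)$ with $w_k\to w$.
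\end{assumption}

Fix $\lp\in\R^m_+$. Given primal step sizes $\alpha_\tau>0$ and weights $\theta_\tau\in[0,1]$, put
\begin{equation}\label{eq:eta}
\eta_\tau:=\frac1{(2L\alpha_\tau)^2},\qquad \beta_\tau:=\eta_\tau\alpha_\tau=\frac1{4L^2\alpha_\tau}.
\end{equation}
The algorithm is
\begin{subequations}\label{eq:alg}
\begin{align}
p_\tau&=\big[\hat\lambda_{\tau-1}+\beta_\tau f(\hat x_{\tau-1},\tau\Delta)\big]_+,\\
\hat x_\tau&=\Proj_{\X(\tau\Delta)}\big[\hat x_{\tau-1}-\alpha_\tau\nabla\Lag(\hat x_{\tau-1},p_\tau,\tau\Delta)\big],\\
\hat\lambda_\tau&=(1-\theta_\tau)\big[\hat\lambda_{\tau-1}+\beta_\tau f(\hat x_\tau,\tau\Delta)\big]_++\theta_\tau\lp .
\end{align}
\end{subequations}
It uses only the current sample. After a transient, $\alpha_\tau$ and $\theta_\tau$ will be of order $\Delta^{1/2}$, while the dual step $\beta_\tau$ will be of order $\Delta^{-1/2}$. The predictor $p_\tau$ keeps such a large dual step stable.

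\section{Main tracking results}\label{sec:main}

We first recall three quantities from \cite{TDBL}. With $t\in[0,S]$ and $\|u\|\le\delta$, let
\begin{align*}
M_\lambda&:=\sup_t\|\lambda^*(t)-\lp\|,\\
M_{nc}&:=\sup_{t,u}\ \sup_{\|h_1\|=\|h_2\|=1}\Big\|\big(h_1^T\nabla^2f^{nc}_i(x^*(t)+u,t)h_2\big)_{i=1}^m\Big\|,\\
\Lambda_m&:=\inf_{t,u}\lambda_{\min}\left(\int_0^1\Big[\nabla^2c+\sum_{i=1}^m\lambda_i^*(t)\big(\nabla^2f_i^{nc}+(1-\vartheta)\nabla^2f_i^c\big)\Big](x^*(t)+\vartheta u,t)\,d\vartheta\right).
\end{align*}
For $R>0$, define also the finite number
\[
\ell(R):=\sup\big\{\|\nabla^2\Lag(x,\lambda,t)\|:\ t\in[0,S],\ \|x-x^*(t)\|\le\delta,\ \|\lambda-\lambda^*(t)\|\le2R\big\}.
\]

Let $\Mult(t)$ be the convex set of all $\lambda\in\R^m_+$ that satisfy \eqref{eq:kkt} in place of $\lambda^*(t)$. Let $\Gamma(t)$ be the set of limits of sequences $\lambda^*(t_k)$ with $t_k\to t$. It consists of $\lambda^*(t)$ and the one-sided limits of $\lambda^*$ at $t$. Under Assumption~\ref{as:cont}, passing to the limit in \eqref{eq:kkt} gives $\Gamma(t)\subseteq\Mult(t)$. Finally, let $\mathcal T(t)$ be the set of limits of sequences $h_k\in T_{\X(t_k)}(x^*(t_k))$ with $t_k\to t$.

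\begin{definition}
The \emph{strong second-order sufficient condition} (SSOSC) holds at $\nu\in\Mult(t)$ if $h^T\nabla^2\Lag(x^*(t),\nu,t)h>0$ for every nonzero $h\in\mathcal T(t)$ such that
\[
h^T\nabla c(x^*(t),t)=0\qquad\text{and}\qquad h^T\nabla f_i(x^*(t),t)=0\ \text{ whenever }\nu_i>0 .
\]
\end{definition}

For $\X(t)\equiv\R^n$ the first equation is redundant, and this is the condition of Robinson \cite{Rob}. The main theorem can now be stated.

\begin{theorem}\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(A)] $\Lambda_m>\frac12(M_\lambda+\Omega)M_{nc}$.
\item[\rm(B)] Assumption~\ref{as:cont} holds, and SSOSC holds at $\frac12(\bar\lambda+\lambda')$ for all $t\in[0,S]$, $\bar\lambda\in\Gamma(t)$, and $\lambda'\in\Mult(t)$ with $\|\lambda'-\bar\lambda\|\le M_\lambda+\Omega$.
\end{enumerate}
Then there are $r,\mu,\bar\alpha>0$, independent of $\Delta$, with the following property. Put $R:=M_\lambda+\Omega+r$, and let $\Delta$ be small enough that
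\[
\underline\alpha:=2\sqrt{\frac{\sigma_x\Delta}{L\mu r}}+\frac{8\sigma_\lambda\Delta}{\mu r}\le\bar\alpha .
\]
Run \eqref{eq:alg} with
\begin{equation}\label{eq:steps}
\alpha_\tau=\max\left\{\underline\alpha,\ \Big(\frac1{\bar\alpha}+\frac{\mu(\tau-1)}8\Big)^{-1}\right\},\qquad\theta_\tau=\frac{\mu\alpha_\tau}8,
\end{equation}
from $\hat\lambda_0=\lp$ and any $\hat x_0$ with $\|\hat x_0-x^*_1\|\le2Lr\bar\alpha$. Then, for $\tau=1,\dots,T$,
\begin{equation}\label{eq:bound}
\|\hat x_\tau-x^*_\tau\|\le\|\hat z_\tau-z^*_\tau\|_{\eta_\tau}\le
\max\left\{\frac{16LR}{\mu\tau},\ \ 4R\sqrt{\frac{L\sigma_x\Delta}{\mu r}}+\frac{16LR\,\sigma_\lambda\Delta}{\mu r}\right\}.
\end{equation}
Under {\rm(A)}, one may take any $r>0$ with $\Lambda_m>\frac12RM_{nc}$, together with
\begin{equation}\label{eq:explicit}
\mu=\Lambda_m-\tfrac12RM_{nc},\qquad
\bar\alpha=\min\left\{\frac\delta{4LR},\ \frac{\mu}{4\ell(R)^2+R^2M_{nc}^2}\right\}.
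\end{equation}
\end{theorem}

The proof rests on an estimate for a single unregularized step. Given $t$, $\alpha>0$, and $z=(x,\lambda)\in\R^n\times\R^m_+$, define $\eta,\beta$ from $\alpha$ as in \eqref{eq:eta}, and let
\begin{equation}\label{eq:step}
p=[\lambda+\beta f(x,t)]_+,\qquad y=\Proj_{\X(t)}[x-\alpha\nabla\Lag(x,p,t)],\qquad q=[\lambda+\beta f(y,t)]_+ .
\end{equation}
Call a triple $(r,\mu,\bar\alpha)$ of positive numbers \emph{feasible} if $\mu\bar\alpha\le1$ and
\begin{equation}\label{eq:contract}
(1+\mu\alpha)\,\eta\|y-x^*(t)\|^2+\|q-\lambda^*(t)\|^2\le|z-z^*(t)|_\eta^2
\end{equation}
for all $t\in[0,S]$, all $\alpha\in(0,\bar\alpha]$, and all such $z$ with $|z-z^*(t)|_\eta\le M_\lambda+\Omega+r$.

\begin{lemma}\label{lem:feasible}
Under {\rm(A)}, the triples described in \eqref{eq:explicit} are feasible. Under {\rm(B)}, a feasible triple exists.
\end{lemma}

The lemma is proved in Section~\ref{sec:feas}. Inequality \eqref{eq:contract} contracts only the primal error. The weight $\theta_\tau$ supplies the dual contraction, and together they keep the iterates in a ball of fixed radius for $|\cdot|_{\eta_\tau}$. The primal width of that ball is proportional to $\alpha_\tau$.

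\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a feasible triple. Then $\alpha_1=\bar\alpha$, the sequence $\alpha_\tau$ is nonincreasing, and $\theta_\tau\le1/8$. By \eqref{eq:steps}, $1/\alpha_{\tau+1}\le1/\alpha_\tau+\mu/8=(1+\theta_\tau)/\alpha_\tau$. Since $(1+\theta)^2/(1-\theta)^2=1+4\theta/(1-\theta)^2\le1+8\theta$ for $0\le\theta\le1/8$,
\begin{equation}\label{eq:etagrowth}
\eta_\tau\le\eta_{\tau+1}\le(1-\theta_\tau)^2(1+\mu\alpha_\tau)\eta_\tau .
\end{equation}

Let $W_\tau:=|\hat z_{\tau-1}-z^*_\tau|_{\eta_\tau}$, and suppose that $W_\tau\le R$. With $q_\tau=[\hat\lambda_{\tau-1}+\beta_\tau f(\hat x_\tau,\tau\Delta)]_+$,
\[
\hat z_\tau-z^*_\tau=\big(\hat x_\tau-x^*_\tau,\ (1-\theta_\tau)(q_\tau-\lambda^*_\tau)\big)+\big(0,\ \theta_\tau(\lp-\lambda^*_\tau)\big).
\]
Applying \eqref{eq:etagrowth} and \eqref{eq:contract} to the first summand gives
\begin{equation}\label{eq:post}
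|\hat z_\tau-z^*_\tau|_{\eta_{\tau+1}}\le(1-\theta_\tau)W_\tau+\theta_\tau M_\lambda\le R .
\end{equation}
Let $a$ and $b$ be the two summands of $\underline\alpha$. Since $\alpha_\tau\ge\alpha_{\tau+1}\ge a+b$,
\[
\sqrt{\eta_{\tau+1}}\,\sigma_x\Delta+\sigma_\lambda\Delta=\frac{\mu r}8\Big(\frac{a^2}{\alpha_{\tau+1}}+b\Big)\le\frac{\mu r}8(a+b)\le\theta_\tau r .
\]
For $\tau<T$, put $v_\tau:=\|\lambda^*_{\tau+1}-\lambda^*_\tau\|-\sigma_\lambda\Delta$. The triangle inequality and \eqref{eq:post} yield
\begin{equation}\label{eq:rec}
W_{\tau+1}\le(1-\theta_\tau)W_\tau+\theta_\tau(M_\lambda+r)+v_\tau\le\max\{W_\tau,\ M_\lambda+r\}+v_\tau .
\end{equation}

We now show by induction that $W_\tau\le R$ for all $\tau$. The initialization gives $W_1\le M_\lambda+r$. Suppose that $W_1,\dots,W_\tau\le R$ with $\tau<T$, and let $k\le\tau$ be the last index with $W_k\le M_\lambda+r$. Using \eqref{eq:rec} at $k,\dots,\tau$ and then \eqref{eq:var}, we obtain
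\[
W_{\tau+1}\le M_\lambda+r+\sum_{j=k}^\tau v_j\le M_\lambda+r+\Omega=R .
\]
Hence \eqref{eq:post} holds for every $\tau$, and $\|\hat z_\tau-z^*_\tau\|_{\eta_\tau}\le R/\sqrt{\eta_\tau}=2LR\alpha_\tau$. Because $\mu\bar\alpha\le1$, we have $\alpha_\tau\le\max\{8/(\mu\tau),\underline\alpha\}$, which gives \eqref{eq:bound}.
\end{proof}

Following \cite{TDBL}, we call the second entry of the maximum in \eqref{eq:bound} the \emph{eventual tracking error bound}. If $\sigma_x>0$, it takes over after $O(\Delta^{-1/2})$ samples. The motion of the trajectory enters it in two ways.

\noindent(a) The primal speed $\sigma_x$ produces the leading term. If $M_{nc}=\Omega=0$ and $r=M_\lambda>0$, this term equals $8\sqrt{LM_\lambda\sigma_x\Delta/\Lambda_m}$.

\noindent(b) The dual speed $\sigma_\lambda$ contributes only $O(\Delta)$, and jumps affect only the constants. In particular, the primal error remains $O(\sqrt\Delta)$ at the samples immediately after a jump of $\lambda^*$.

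Condition (B) places no restriction on $M_\lambda$ or $\Omega$ if SSOSC holds at every multiplier. If the multiplier is unique, its second-order requirement is just SSOSC at $\lambda^*(t)$.

\begin{remark}\label{rem:third}
The eventual bound in \cite[Theorem 3.2]{TDBL} is
\[
E=\frac{\rho\,\sigma_\eta\Delta+\kappa\sqrt\eta\,\alpha\epsilon M_\lambda}{1-\rho},
\]
where $\alpha,\eta,\epsilon$ are the parameters of that method, $\rho<1$, $\kappa\ge1$, and $\sigma_\eta$ is the Lipschitz constant of $z^*$ for $\|\cdot\|_\eta$. Let $L$ and $\sigma_x$ have their smallest admissible values. Consider the range $\eta\alpha\epsilon\le1$, in which the coefficient $1-\eta\alpha\epsilon$ in the estimates of \cite{TDBL} is nonnegative. Dropping nonnegative terms from the definition of $\rho$ there gives
\[
\rho^2\ge\max\{1-2\alpha\Lambda_m,\ (1-\eta\alpha\epsilon)^2\}+\eta\alpha^2L^2 .
\]
It follows that $\Lambda_m>0$, that $1-\rho\le\eta\alpha\epsilon$, and that $1-\rho\le1-\rho^2\le\Lambda_m^2/(\eta L^2)$. Therefore
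\[
E+\sigma_x\Delta\ge\frac{\eta L^2\sigma_x\Delta}{\Lambda_m^2}+\frac{M_\lambda}{\sqrt\eta}\ge\left(\frac{L^2M_\lambda^2\,\sigma_x\Delta}{\Lambda_m^2}\right)^{1/3}.
\]
So no tuning gives a primal bound of order below $\Delta^{1/3}$ when $LM_\lambda\sigma_x>0$. Neither theorem makes the dual error small: the bound $\sqrt\eta E$ of \cite{TDBL} is at least $M_\lambda$, and \eqref{eq:post} gives $R$.
\end{remark}

\subsection{Feasible algorithmic parameters}\label{sec:feas}

Fix $t$ and omit it from the notation. For the step \eqref{eq:step}, put
\[
u:=y-x^*,\qquad s:=\beta^{-1}(q-\lambda)-f(y),
\]
so that $s\ge0$ and $s^Tq=0$. Define
\begin{align*}
Q&:=\int_0^1u^T\nabla^2\Lag\big(x^*+\vartheta u,\ \lambda^*+\vartheta(p-\lambda^*)\big)u\,d\vartheta,\\
D&:=\frac\eta4\|y-x\|^2+\|p-\lambda\|^2+\frac12\|q-p\|^2
+2\beta\,u^T\nabla\Lag(x^*,\lambda^*)+2\beta\,p^T(-f(x^*))+2\beta\,s^T\lambda^* .
\end{align*}
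All six terms of $D$ are nonnegative by \eqref{eq:kkt}. The next two lemmas are proved in Appendices~\ref{app:energy} and~\ref{app:limit}.

\begin{lemma}\label{lem:energy}
Let $R>0$ and $\ell=\ell(R)$. Suppose that $4\alpha\ell\le1$, $4LR\alpha\le\delta$, and $|z-z^*|_\eta\le R$. Then
\begin{equation}\label{eq:apriori}
\|p-\lambda^*\|\le\tfrac32R,\qquad\|u\|\le4LR\alpha,\qquad\beta\|u\|^2\le4R^2\alpha,\qquad|Q|\le\ell\|u\|^2,
\end{equation}
and
\begin{equation}\label{eq:energy}
\eta\|u\|^2+\|q-\lambda^*\|^2+2\beta Q+D\le|z-z^*|_\eta^2+4\alpha\ell^2\beta\|u\|^2 .
\end{equation}
\end{lemma}

The second lemma says that $D$ absorbs negative curvature, except near true multipliers and along the directions tested by SSOSC.

\begin{lemma}\label{lem:limit}
Let Assumption~\ref{as:cont} hold. Consider steps \eqref{eq:step} with data $(t_k,\alpha_k,z_k)$, where $\alpha_k\to0$ and $R_0:=\limsup_k|z_k-z^*(t_k)|_{\eta_k}<\infty$. Suppose that
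\begin{equation}\label{eq:bad}
2\beta_kQ_k+D_k<\varepsilon_k\beta_k\|u_k\|^2,\qquad\varepsilon_k\to0 .
\end{equation}
Then there are $t$, $\bar\lambda\in\Gamma(t)$, and $\lambda'\in\Mult(t)$ with $\|\lambda'-\bar\lambda\|\le R_0$ such that SSOSC fails at $\frac12(\bar\lambda+\lambda')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Whenever Lemma~\ref{lem:energy} applies, \eqref{eq:contract} follows from
\begin{equation}\label{eq:suff}
2\beta Q+D\ge(\mu+4\alpha\ell^2)\beta\|u\|^2 .
\end{equation}

\emph{Case} (A). The Hessians of the $f_i^c$ are positive semidefinite, so $\mu\le\Lambda_m\le\ell$. Thus \eqref{eq:explicit} gives $4\bar\alpha\ell\le1$ and $\mu\bar\alpha\le1$, and Lemma~\ref{lem:energy} applies. In the integrand of $Q$, the coefficient of $\nabla^2f_i^c$ is $(1-\vartheta)\lambda_i^*+\vartheta p_i\ge(1-\vartheta)\lambda_i^*$. The coefficient of $\nabla^2f_i^{nc}$ is $\lambda_i^*+\vartheta(p_i-\lambda_i^*)$. Integrating, and using $\|\lambda-\lambda^*\|\le R$, we get
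\[
Q\ge\big(\Lambda_m-\tfrac12M_{nc}\|p-\lambda^*\|\big)\|u\|^2\ge\big(\mu-\tfrac12M_{nc}\|p-\lambda\|\big)\|u\|^2 .
\]
Since $D\ge\|p-\lambda\|^2$, completing the square in $\|p-\lambda\|$ and using \eqref{eq:apriori} give
\[
2\beta Q+D\ge2\mu\beta\|u\|^2-\tfrac14M_{nc}^2\beta^2\|u\|^4\ge(2\mu-\alpha R^2M_{nc}^2)\beta\|u\|^2 .
\]
This implies \eqref{eq:suff}, because $\alpha(4\ell^2+R^2M_{nc}^2)\le\mu$.

\emph{Case} (B). Suppose that none of the triples $(1/k,1/k,1/k)$, $k\ge1$, is feasible. Then there are steps with $\alpha_k\le1/k$ and $|z_k-z^*(t_k)|_{\eta_k}\le M_\lambda+\Omega+1/k$ that violate \eqref{eq:contract} with $\mu=1/k$. For large $k$, Lemma~\ref{lem:energy} applies with $R=M_\lambda+\Omega+1$, so \eqref{eq:suff} fails. This is \eqref{eq:bad} with $\varepsilon_k=1/k+4\alpha_k\ell^2$ and $R_0\le M_\lambda+\Omega$. Lemma~\ref{lem:limit} now contradicts (B).
\end{proof}

\subsection{Nondegenerate trajectories}

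When the active gradients are independent, the same iteration needs no regularization and tracks both variables with error $O(\Delta)$. That order is familiar for Newton-type methods on regular trajectories \cite{ZA,DKRV}. We record the result because it has the form of the bound of \cite{TDBL} without the term containing $M_\lambda$. The proof is in Appendix~\ref{app:regular}.

\begin{theorem}\label{thm:regular}
Let Assumption~\ref{as:cont} hold, with $\X(t)\equiv\R^n$ and $\Omega=0$. Suppose that, for every $t$, the gradients of the constraints active at $x^*(t)$ are linearly independent and SSOSC holds at $\lambda^*(t)$. For each $R>0$ there are $\mu,\bar\alpha>0$ with the following property. Let $\alpha_\tau\equiv\alpha\le\bar\alpha$ and $\theta_\tau\equiv0$, and put $\rho=(1+\mu\alpha)^{-1/2}$ and $\bar\sigma=(\sigma_x^2+\sigma_\lambda^2/\eta)^{1/2}$. If $\|\hat z_0-z^*_1\|_\eta$ and $\bar\sigma\Delta/(1-\rho)$ are at most $R/\sqrt\eta$, and $\hat\lambda_0\ge0$, then
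\[
\|\hat z_\tau-z^*_\tau\|_\eta\le\rho^\tau\|\hat z_0-z^*_1\|_\eta+\frac{\rho\,\bar\sigma\Delta}{1-\rho},\qquad\tau=1,\dots,T.
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

Under (A), the bound \eqref{eq:bound} does not involve $n$ or $m$. This section shows that a guarantee of that kind admits neither a better rate nor a smaller constant in (A). All instances have $m=n$, $\X(t)\equiv\R^n$, and $\Omega=0$.

\subsection{Optimality of the rate}

A \emph{deterministic first-order method with budget $N$} is given the problem constants, $\lp$, and the exact pair $z^*(0)$. At sample $\tau$ it adaptively submits $N$ queries $(x,\lambda,t)$ with $t\le\tau\Delta$, and then outputs $\hat x_\tau$. Each query returns $c(x,t)$, $\nabla c(x,t)$, $f(x,t)$, and $J(x,t)^T\lambda$. Memory and computation are unrestricted. The method of \cite{TDBL} has budget $1$, and \eqref{eq:alg} has budget $3$.

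\begin{theorem}\label{thm:rate}
Let $\Lambda,L,M,\sigma>0$ and $N\ge1$, and suppose that
\[
K:=\Big\lfloor\sqrt{LM/(8N\Lambda\sigma\Delta)}\Big\rfloor
\]
satisfies $1\le K\le T/2$, as it does for all small $\Delta$. Let $n\ge4NT+3$ and $\lp=M\mathbf 1$. For every deterministic first-order method with budget $N$, there is an instance with $\nabla^2c=\Lambda I$, affine $f$, $\|J\|\le L$, $M_\lambda=M$, $\sigma_x=\sigma$, and $\sigma_\lambda=2M/S$ on which
\[
\|\hat x_T-x^*_T\|\ge\frac1{20}\sqrt{\frac{LM\sigma\Delta}{N\Lambda}} .
\]
The instance satisfies MFCQ, and its coefficients are Lipschitz in $t$ with constants independent of $\Delta$ and $n$.
\end{theorem}

\begin{proof}
\emph{The instances.} Let $d=2NK$ and $t_0=S-K\Delta\ge S/2$. Define
\[
\xi_1(t)=\frac{2\Lambda\sigma}{LM}\max\{t-t_0,0\},\qquad\xi_{i+1}=\xi_i(1-\xi_i),\quad i=1,\dots,d .
\]
The choice of $K$ gives $\xi_1\le1/(2d)$. Hence $\xi_1\ge\xi_i\ge\xi_1-d\xi_1^2\ge\xi_1/2$ for $i\le d+1$. The map $\xi\mapsto\xi(1-\xi)$ is nonexpansive on $[0,1]$, so every $\xi_i$ is Lipschitz in $t$ with constant $2\Lambda\sigma/(LM)$.

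Let $e=\mathbf 1/\sqrt n$, and let $g_0,\dots,g_{2d}$ be orthonormal vectors orthogonal to $e$, to be chosen later. With $\gamma=LM/(2\Lambda\sqrt{d+1})$, set
\begin{align*}
c(x,t)&=\frac\Lambda2\|x\|^2-LM\,\mathbf 1^Tx,\\
f(x,t)&=L\,ee^Tx+\frac L2\sum_{i=1}^d\big(g_{2i-1}^Tx-\gamma\xi_i\big)\big(g_{2i-2}-(1-\xi_i)g_{2i}\big).
\end{align*}
The Jacobian is the orthogonal direct sum of $Lee^T$ and $L/2$ times a difference of two maps of norm at most one, so $\|J\|\le L$. MFCQ holds because $J(-e)=-Le<0$. By the recursion for $\xi_i$, the constant term telescopes:
\begin{equation}\label{eq:tele}
f(0,t)=-\frac{L\gamma}2\big(\xi_1g_0-\xi_{d+1}g_{2d}\big).
\end{equation}
The Lipschitz constants of $J$ and $f(0,\cdot)$ in $t$ are at most $\Lambda\sigma/M$ and $L\sigma$.

Put $w=(d+1)^{-1/2}\sum_{i=0}^dg_{2i}$ and
\[
x^*(t)=\gamma\sum_{i=1}^d\xi_i(t)g_{2i-1},\qquad\lambda^*(t)=M\mathbf 1-M\min\{1,2t/S\}\,w .
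\]
Then $f(x^*(t),t)=0$, and $\lambda^*(t)\ge0$ because $\|w\|=1$. Since $J^T\mathbf 1=L\mathbf 1$ and $MJ^Tw=\Lambda x^*$,
\[
\nabla\Lag(x^*(t),\lambda^*(t),t)=\Lambda\big(1-\min\{1,2t/S\}\big)x^*(t).
\]
This vanishes, because $x^*(t)=0$ for $t\le t_0$. So $z^*$ is a KKT trajectory with $M_\lambda=M$ and $\sigma_\lambda=2M/S$. Its primal speed is at most $\gamma\sqrt d\cdot2\Lambda\sigma/(LM)\le\sigma$. Neither $c$ nor $z^*(0)=(0,\lp)$ depends on the $g_j$.

\emph{The choice of the vectors.} Answer each query of the first $T-K$ samples with $f=Lee^Tx$ and $J^T\lambda=Lee^T\lambda$. These queries have $t\le t_0$, so the answers are correct provided all $g_j$ are orthogonal to the queried $x$ and $\lambda$.

Call $\min\{j,2d-j\}$ the depth of $g_j$, and number the remaining queries $k=0,\dots,NK-1$. When query $k$ arrives, choose the two vectors of depth $k$. Take them orthonormal and orthogonal to $e$, to the vectors already chosen, and to every $x$ and $\lambda$ queried so far, including the current ones. Answer the query by setting to zero its inner products with all $g_j$ of depth at least $k$. The maps $J$ and $J^T$ link only consecutive $g_j$, and \eqref{eq:tele} involves only depth zero. The answer therefore involves only vectors of depth at most $k$, which are known.

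After $\hat x_T$ is output, choose $g_{NK},\dots,g_{3NK}$ in the same way, and also orthogonal to $\hat x_T$. There is room for all these choices, since $(2d+1)+2NT+2\le4NT+3$. Every answer given is correct for the resulting instance.

\emph{The error.} At least $NK=d/2$ of the indices $NK,\dots,3NK$ are odd. Since $d\ge2$,
\[
\|\hat x_T-x^*_T\|\ge\gamma\,\frac{\xi_1(S)}2\sqrt{\frac d2}=\frac{\sigma K\Delta}2\sqrt{\frac d{2(d+1)}}\ge\frac{\sigma K\Delta}{2\sqrt3}.
\]
The claim follows from $K\ge\frac12\sqrt{LM/(8N\Lambda\sigma\Delta)}$ and $4\sqrt{24}<20$.
\end{proof}

On these instances, Theorem~\ref{thm:main} with $r=M$ gives $\|\hat x_T-x^*_T\|\le8\sqrt{LM\sigma\Delta/\Lambda}+64LM\Delta/(\Lambda S)$ for small $\Delta$. The leading term is thus optimal in each of $L$, $M$, $\sigma$, $\Lambda$, and $\Delta$.

\subsection{Optimality of the curvature threshold}

We now allow much more. A \emph{local method with budget $N$} may be randomized and knows $f$ completely. It makes $N$ queries per sample, each of which returns the germ of $c$ at a chosen point, and hence all its derivatives there. It is told that $x^*(0)$ is close to the origin.

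\begin{theorem}\label{thm:threshold}
Let $\Lambda,B,M,\sigma,\delta>0$ with $\Lambda<\frac12MB$. Put $\varrho=1+\sigma S+\delta$ and $\lp=0$. For all $T,N\ge1$ and $\varepsilon\in(0,1)$, there is a finite family of instances with
\begin{gather*}
\Lambda_m=\Lambda,\quad M_{nc}=B,\quad M_\lambda=M,\quad\sigma_x=\sigma,\quad\sigma_\lambda=0,\\
L=B\varrho,\quad\ell(R)\le\Lambda+MB+2RB,\quad\|x^*(0)\|=\varepsilon,
\end{gather*}
such that every local method with budget $N$ has, on some instance of the family, $\|\hat x_T-x^*_T\|\ge\sigma S/2$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Let $k=\Lambda+MB/2$, so that $0<k<MB$. These strict inequalities allow us to choose $\omega\in(0,\varepsilon)$ and a smooth $\psi:\R\to\R$ with
\[
\psi=0\ \text{ on }(-\infty,\omega],\qquad0\le\psi''\le MB,\qquad\psi'(\zeta)=k\zeta\ \text{ for }\zeta\ge\varepsilon .
\]
Take $n\ge(1+4NT\varrho^2/\omega^2)/\varepsilon$. Let $\chi$ be smooth on $\R^n$, equal to $1$ for $\|x\|\le\varrho$ and to $0$ for $\|x\|\ge2\varrho$. Put $a(t)=\varepsilon+\sigma t$. Instance $j\in\{1,\dots,n\}$ has $f^c=0$ and
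\[
c^{(j)}(x)=\frac\Lambda2\|x\|^2-\chi(x)\psi(x_j),\qquad f_i(x,t)=\frac B2x_i\big(x_i-a(t)\big),\quad i=1,\dots,n .
\]
Let $x^*(t)=a(t)e_j$ and $\lambda^*(t)=Me_j$, where $e_j$ is the $j$th coordinate vector. Then $f(x^*,t)=0$ and $\nabla\Lag(x^*,\lambda^*,t)=(\Lambda-k+MB/2)a(t)e_j=0$. For $\|x-x^*(t)\|\le\delta$ we have $\|x\|\le\varrho$, and so
\[
\nabla^2\Lag(x,\lambda,t)=\Lambda I+\big(MB-\psi''(x_j)\big)e_je_j^T+B\operatorname{diag}(\lambda-\lambda^*).
\]
Together with $J=B\operatorname{diag}(x_i-a(t)/2)$, this gives the stated constants.

Fix the random seed, and run the method on the cost $c^{(0)}(x)=\frac\Lambda2\|x\|^2$. The germs of $c^{(j)}$ and $c^{(0)}$ at $x$ can differ only if $\|x\|\le2\varrho$ and $x_j\ge\omega$. For a given $x$, this happens for at most $4\varrho^2/\omega^2$ indices $j$. Hence the run on instance $j$ coincides with the run on $c^{(0)}$ for all but $4NT\varrho^2/\omega^2$ indices. The points $a(S)e_j$ are more than $\sigma S$ apart, so the common output is within $\sigma S/2$ of at most one of them. Thus the error is below $\sigma S/2$ for at most $\varepsilon n$ indices. Averaging over the seed completes the proof.
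\end{proof}

If instead $\Lambda>\frac12MB$, Theorem~\ref{thm:main} gives error $O(\sqrt\Delta)$ at $\tau=T$ from $\hat x_0=0$. This holds uniformly over all instances with the listed constants, once $\varepsilon$ and $\Delta$ are small.

\section{Analytical examples}\label{sec:ex}

Both examples have $n=1$, $S=1$, and $\X(t)\equiv\R$.

The first shows what (B) adds. Consider
\[
\min_x\ x-\tfrac12x^2\qquad\textrm{s.t.}\quad t-\tfrac12-x\le0,\quad\tfrac12-t-x\le0 .
\]
The local minimizer $x^*(t)=|t-\frac12|$ has multiplier $(0,1-x^*(t))$ for $t<\frac12$ and $(1-x^*(t),0)$ for $t>\frac12$. Every choice of $\lambda^*$ jumps at $t=\frac12$, and $\nabla^2\Lag=-1$ everywhere, so \cite[Theorem 3.2]{TDBL} does not apply. Since $\nabla c(x^*(t),t)\ne0$, SSOSC holds at every multiplier. Theorem~\ref{thm:main} therefore applies with any prior.

The second shows that the radius in (B) cannot be reduced. Let
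\[
c(x,t)=-\tfrac14x^2,\qquad f(x,t)=f^{nc}(x,t)=\tfrac12x(x-t),\qquad\lp=0,\qquad z^*(t)=(t,1),
\]
so that $M_\lambda=1$ and $\Omega=0$. For $t>0$ the multiplier is unique and SSOSC holds. At $t=0$ we have $\Mult(0)=[0,\infty)$, and SSOSC holds at $\frac12(1+\lambda')$ exactly when $\lambda'>0$. So (B) fails only at $\lambda'=0$, which lies at distance exactly $M_\lambda$ from $\lambda^*(0)$. Likewise $\Lambda_m=\frac12M_\lambda M_{nc}$. The pair $(0,0)$ satisfies the KKT conditions at all times. Started from $(x^*(0),\lp)=(0,0)$, iteration \eqref{eq:alg} never moves, and its final error is $1$ for every $\Delta$.

\section{Conclusions and future directions}\label{sec:concl}

A dual predictor and a large dual step improve the tracking bound of \cite{TDBL} from order $\Delta^{1/3}$ to the optimal order $\Delta^{1/2}$. They also extend it to indefinite Hessians and discontinuous multipliers, and they attain the exact curvature threshold. The following questions remain.

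(1) The schedule \eqref{eq:steps} uses bounds on the problem constants. Under (B), the triple $(r,\mu,\bar\alpha)$ comes from a compactness argument and is not explicit. An adaptive rule would be useful.

(2) Theorem~\ref{thm:rate} concerns deterministic methods that access the Jacobian through products, in high dimension and with data Lipschitz in time. It does not settle the rate for randomized methods, in fixed dimension, or for smoother data.

(3) Jumps of $\lambda^*$ are covered, but jumps of $x^*$ are not.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

By \eqref{eq:kkt}, $\lambda^*=[\lambda^*+\beta f(x^*)]_+$ and $x^*=\Proj_\X[x^*-\alpha\nabla\Lag(x^*,\lambda^*)]$. We have $\|\lambda-\lambda^*\|\le R$ and $\|x-x^*\|\le2LR\alpha\le\delta$. Projections are nonexpansive, so
\[
\|p-\lambda^*\|\le\|\lambda-\lambda^*\|+\beta L\|x-x^*\|\le\tfrac32R .
\]
Since $\nabla\Lag(x,p)=\nabla\Lag(x,\lambda^*)+J(x)^T(p-\lambda^*)$, it follows in the same way that
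\[
\|u\|\le(1+\alpha\ell)\|x-x^*\|+\alpha L\|p-\lambda^*\|\le4LR\alpha\le\delta .
\]
The other two bounds in \eqref{eq:apriori} follow. All segments used below lie in the region where the bounds $L$ and $\ell$ are valid.

\emph{Primal step.} The projection defining $y$ gives $u^T(y-x)\le-\alpha u^T\nabla\Lag(x,p)$. Hence
\begin{align*}
\|u\|^2&=\|x-x^*\|^2-\|y-x\|^2+2u^T(y-x)\\
&\le\|x-x^*\|^2-\|y-x\|^2-2\alpha u^T\nabla\Lag(y,p)+2\alpha\ell\|y-x\|\|u\| .
\end{align*}
Bound the last term by $\frac14\|y-x\|^2+4\alpha^2\ell^2\|u\|^2$ and multiply by $\eta$ to get
\begin{equation}\label{eq:primal}
\eta\|u\|^2\le\eta\|x-x^*\|^2-\tfrac34\eta\|y-x\|^2-2\beta u^T\nabla\Lag(y,p)+4\alpha\ell^2\beta\|u\|^2 .
\end{equation}

\emph{Dual steps.} From $q-\lambda=\beta(f(y)+s)$ and $s^Tq=0$,
\[
\|q-\lambda^*\|^2=\|\lambda-\lambda^*\|^2-\|q-\lambda\|^2+2\beta(q-\lambda^*)^Tf(y)-2\beta s^T\lambda^* .
\]
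Split
\[
(q-\lambda^*)^Tf(y)=(p-\lambda^*)^Tf(y)+(q-p)^Tf(x)+(q-p)^T(f(y)-f(x)).
\]
The projection defining $p$, tested at $q\ge0$, gives
\[
2\beta(q-p)^Tf(x)\le2(q-p)^T(p-\lambda)=\|q-\lambda\|^2-\|p-\lambda\|^2-\|q-p\|^2 .
\]
Because $2\beta L=\sqrt\eta$, we also have $2\beta(q-p)^T(f(y)-f(x))\le\frac12\|q-p\|^2+\frac12\eta\|y-x\|^2$. Therefore
\begin{equation}\label{eq:dual}
\begin{aligned}
\|q-\lambda^*\|^2\le{}&\|\lambda-\lambda^*\|^2-\|p-\lambda\|^2-\tfrac12\|q-p\|^2+\tfrac12\eta\|y-x\|^2\\
&+2\beta(p-\lambda^*)^Tf(y)-2\beta s^T\lambda^* .
\end{aligned}
\end{equation}

\emph{Coupling terms.} Let
\[
\phi(\vartheta)=u^T\nabla\Lag\big(x^*+\vartheta u,\ \lambda^*+\vartheta(p-\lambda^*)\big)-(p-\lambda^*)^Tf(x^*+\vartheta u).
\]
The two Jacobian terms in $\phi'$ cancel, and what remains is the integrand of $Q$. So $\phi(1)=\phi(0)+Q$. As $f(x^*)^T\lambda^*=0$, this reads
\[
u^T\nabla\Lag(y,p)-(p-\lambda^*)^Tf(y)=Q+u^T\nabla\Lag(x^*,\lambda^*)-p^Tf(x^*).
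\]
Adding \eqref{eq:primal} and \eqref{eq:dual} and inserting this identity gives \eqref{eq:energy}. \qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

For large $k$, Lemma~\ref{lem:energy} applies with $R=R_0+1$. We have $u_k\ne0$, since otherwise $Q_k=0$ and \eqref{eq:bad} would give $D_k<0$. By \eqref{eq:bad} and \eqref{eq:apriori}, there is a constant $C$ with
\begin{equation}\label{eq:Dsmall}
D_k\le C\beta_k\|u_k\|^2\le4CR^2\alpha_k\to0 .
\end{equation}
Pass to a subsequence along which
\[
t_k\to t,\qquad\lambda^*(t_k)\to\bar\lambda,\qquad\lambda_k\to\lambda',\qquad u_k/\|u_k\|\to h .
\]
Then $\bar\lambda\in\Gamma(t)$, $\lambda'\ge0$, $\|\lambda'-\bar\lambda\|\le R_0$, $\|h\|=1$, and $h\in\mathcal T(t)$. Both $x_k$ and $y_k$ tend to $x^*(t)$. By \eqref{eq:Dsmall}, both $p_k$ and $q_k$ tend to $\lambda'$.

\emph{The limit $\lambda'$ is a multiplier.} We have $\|y_k-x_k\|/\alpha_k=2L\sqrt{\eta_k}\|y_k-x_k\|\le4L\sqrt{D_k}\to0$. Given $w\in\X(t)$, choose $w_k\in\X(t_k)$ with $w_k\to w$. The projection defining $y_k$ gives
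\[
\Big(\nabla\Lag(x_k,p_k,t_k)+\frac{y_k-x_k}{\alpha_k}\Big)^T(w_k-y_k)\ge0 .
\]
In the limit, $\nabla\Lag(x^*(t),\lambda',t)^T(w-x^*(t))\ge0$. Moreover, by \eqref{eq:Dsmall}, the three nonnegative numbers
\begin{equation}\label{eq:three}
u_k^T\nabla\Lag(x^*(t_k),\lambda^*(t_k),t_k),\qquad-p_k^Tf(x^*(t_k),t_k),\qquad s_k^T\lambda^*(t_k)
\end{equation}
are $O(\|u_k\|^2)$. The second of them gives $f(x^*(t),t)^T\lambda'=0$. Thus $\lambda'\in\Mult(t)$. Put $\nu=\frac12(\bar\lambda+\lambda')\in\Mult(t)$.

\emph{The direction $h$ is tested by SSOSC at $\nu$.} Let $\nu_i>0$. The last two numbers in \eqref{eq:three} are sums of nonnegative terms, and at least one of the following cases occurs.
\begin{itemize}
\item If $\bar\lambda_i>0$, then $f_i(x^*(t_k),t_k)=0$ for large $k$, and $s_{k,i}=O(\|u_k\|^2)$.
\item If $\lambda'_i>0$, then $q_{k,i}>0$ and so $s_{k,i}=0$ for large $k$, and $f_i(x^*(t_k),t_k)=O(\|u_k\|^2)$.
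\end{itemize}
Also $\|q_k-\lambda_k\|/\beta_k=O(\sqrt{D_k}/\beta_k)=O(\|u_k\|/\sqrt{\beta_k})$, and $\beta_k\to\infty$. In either case,
\[
f_i(y_k,t_k)-f_i(x^*(t_k),t_k)=\frac{q_{k,i}-\lambda_{k,i}}{\beta_k}-s_{k,i}-f_i(x^*(t_k),t_k)=o(\|u_k\|).
\]
Dividing by $\|u_k\|$ and using the continuity of $J$ gives $h^T\nabla f_i(x^*(t),t)=0$. The first number in \eqref{eq:three} gives $h^T\nabla\Lag(x^*(t),\bar\lambda,t)=0$. Since $\bar\lambda_i>0$ implies $\nu_i>0$, we conclude that $h^T\nabla c(x^*(t),t)=0$.

\emph{The curvature along $h$ is not positive.} By \eqref{eq:bad}, $Q_k/\|u_k\|^2<\varepsilon_k/2$. The Hessian of $\Lag$ is continuous, and it is affine in the multiplier, so
\[
0\ge\lim_k\frac{Q_k}{\|u_k\|^2}=\int_0^1h^T\nabla^2\Lag\big(x^*(t),\bar\lambda+\vartheta(\lambda'-\bar\lambda),t\big)h\,d\vartheta=h^T\nabla^2\Lag(x^*(t),\nu,t)h .
\]
Hence SSOSC fails at $\nu$. \qed

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

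For a step \eqref{eq:step}, write $V=\eta\|u\|^2+\|q-\lambda^*(t)\|^2$. We claim that there are $\mu,\bar\alpha>0$ such that
\begin{equation}\label{eq:full}
(1+\mu\alpha)V\le|z-z^*(t)|_\eta^2\qquad\text{for all }t,\ \ \alpha\le\bar\alpha,\ \ |z-z^*(t)|_\eta\le R .
\end{equation}
Otherwise, there are steps with $\alpha_k\le1/k$ that violate \eqref{eq:full} with $\mu=1/k$. For these $V_k>0$. Since $\beta_k\|u_k\|^2\le\alpha_kV_k$, Lemma~\ref{lem:energy} gives, for large $k$,
\begin{equation}\label{eq:bad2}
2\beta_kQ_k+D_k<(1/k+4\alpha_k\ell^2)\,\alpha_kV_k .
\end{equation}
Suppose that $\eta_k\|u_k\|^2/V_k$ stays away from zero along a subsequence. Then \eqref{eq:bad2} implies \eqref{eq:bad}. Linear independence gives $\Gamma(t)=\Mult(t)=\{\lambda^*(t)\}$, so Lemma~\ref{lem:limit} contradicts SSOSC.

Hence $\eta_k\|u_k\|^2/V_k\to0$, and $\zeta_k:=\|q_k-\lambda^*(t_k)\|$ satisfies $\zeta_k^2/V_k\to1$. By \eqref{eq:bad2} and \eqref{eq:apriori}, $D_k=O(\alpha_k\zeta_k^2)$. Consequently $\|q_k-p_k\|$, $\|y_k-x_k\|/\alpha_k$, and $\|x_k-x^*(t_k)\|$ are all $o(\zeta_k)$. Along a subsequence, $t_k\to t$ and $(p_k-\lambda^*(t_k))/\zeta_k\to w$ with $\|w\|=1$. Since $\X(t)\equiv\R^n$,
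\[
J(x_k,t_k)^T\big(p_k-\lambda^*(t_k)\big)=-\frac{y_k-x_k}{\alpha_k}-\nabla\Lag(x_k,\lambda^*(t_k),t_k),
\]
and the last gradient has norm at most $\ell\|x_k-x^*(t_k)\|$. Thus $J(x^*(t),t)^Tw=0$. If $f_i(x^*(t),t)<0$, then for large $k$ we have $\lambda_i^*(t_k)=0$, and also $p_{k,i}=0$ because $\beta_k\to\infty$ while $\lambda_k$ is bounded. So $w$ is supported on the active constraints. This contradicts linear independence and proves \eqref{eq:full}.

Now put $E_\tau=\|\hat z_{\tau-1}-z^*_\tau\|_\eta$. If $E_\tau\le R/\sqrt\eta$, then \eqref{eq:full} gives $\|\hat z_\tau-z^*_\tau\|_\eta\le\rho E_\tau$, and hence $E_{\tau+1}\le\rho E_\tau+\bar\sigma\Delta\le R/\sqrt\eta$. Induction and summation of the geometric series finish the proof. \qed

\end{document}
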